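# HEAVY-TAILED DEGREES REMOVE THE HARD PHASE OF COMMUNITY DETECTION IN SPARSE NETWORKS

Claude

*Autonomous unpublished manuscript*

*Abstract:* In the sparse stochastic block model with a large fixed number of communities, known efficient methods stop at the Kesten–Stigum threshold, although exhaustive search succeeds far below it. We show that degree heterogeneity can close this gap exactly. Let the node weights of a degree-corrected block model follow a power law with exponent $3+\delta$, where $0<\delta\le \frac14p\log(1/p)$ and $p$ is the smallest community proportion. Then no method recovers the communities at or below the threshold, and a polynomial-time method based on walks recovers them above it. This holds for any number of communities, any connectivity pattern, and any average degree. For $K$ communities of equal size, the gap first appears at the exponent $3+(1+o(1))\log K/K$. For general weights, we show that splitting nodes turns the degree-corrected model into an ordinary sparse block model, whose degree bounds the size of any remaining gap.

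*Key words and phrases:* Computational gap, degree-corrected block model, Kesten–Stigum threshold, power law, sparse network.

## 1. Introduction

The theory of community detection at bounded average degree was built mainly on the stochastic block model (SBM). Its central prediction, due to Decelle et al. (2011), has two parts. Efficient methods beat a random guess precisely above the Kesten–Stigum (KS) threshold. When there are enough communities, there is also a *hard phase* below the threshold, where the communities can be found, but apparently not in polynomial time. Methods based on walks or eigenvectors are then statistically suboptimal.

Real networks have far more variable degrees than the SBM allows, and are better described by the degree-corrected SBM (DCSBM) of Karrer and Newman (2011). While studying the symmetrized Laplacian inverse matrix (SLIM), Jing et al. (2022) observed that methods built for sparse networks do particularly well under the DCSBM, and they asked for the reason. This suggests two questions. Does a method for the sparse SBM automatically yield one for the DCSBM? Can heterogeneity make such methods optimal where they were not optimal before?

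Exact thresholds are known in only a few cases. Mossel, Neeman and Sly (2015, 2018) and Massoulié (2014) proved that the KS threshold is exact for two symmetric communities. Mossel, Sly and Sohn (2023) did so for three and four communities at large degree, and OpenAI (2026) treated three communities at every degree. Banks et al. (2016) and Abbe and Sandon (2018) showed that exhaustive search crosses the threshold when there are more communities. Coja-Oghlan et al. (2018) gave a variational formula for the true threshold of the disassortative symmetric model. For the DCSBM, Gulikers, Lelarge and Massoulié (2017, 2018) established the KS threshold for two communities under light-tail conditions. Jin, Ke and Luo (2021) found the order of the testing boundary under severe heterogeneity, but not its constant.

In this paper, we answer both questions.

- With power-law weights of exponent slightly above three, **the KS threshold is exact for every block structure** (Theorem 1). The communities may be numerous, unbalanced, assortative, or disassortative.
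- For $K$ equal communities, this holds up to the exponent $3+(1+o(1))\log K/K$, and the constant one is sharp (Theorem 2).
- For any weights of finite variance, splitting nodes reduces the DCSBM to an ordinary sparse SBM. The degree of that SBM limits how far below the KS threshold any method can go (Theorem 3).

To our knowledge, the KS threshold was not previously known to be exact for any degree distribution in the symmetric model with five or more communities.

Several ingredients come from earlier work. Our lower bound uses the conditioned second moment of Banks et al. (2016) and the sub-Gaussian method of Perry et al. (2018). Our algorithm adapts the self-avoiding walk estimator of Hopkins and Steurer (2017). Splitting nodes is a familiar device for random graphs (Janson (2009)). The effect itself has two analogues. Heavy tails soften the first-order transition of the ferromagnetic Potts model (Iglói and Turban (2002); Giardinà et al. (2025)), and they let iterative decoding approach capacity (Luby et al. (2001)).

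Section 2 explains the mechanism and gives the algorithm. Section 3 states the theorems, and section 4 discusses their scope. All proofs are in the Supplementary Material.

## 2. Methodology

Let $A$ be the adjacency matrix, $\theta_i$ the weight (expected degree) of node $i$, and $d=E\theta$.

### 2.1. Motivation

This subsection is heuristic and is not used in the proofs.

#### 2.1.1. Why hubs remove the hard phase

Suppose that we know a little about the labels, and update each node from its neighbors. A node responds linearly to very weak evidence, and the KS threshold is where this linear response starts to amplify. With many communities, the response to moderate evidence is stronger than linear. In the SBM, all nodes can be in this favorable range together. An informative solution then sustains itself below the threshold, which produces the hard phase.

In the DCSBM, the evidence at a node is proportional to $\theta_i$, and its share of the linear response is proportional to $\theta_i^2$. Nodes heavier than those in the favorable range are saturated: their labels are already determined, so they respond less than linearly. Under a power law with exponent near three, every range of weights with a bounded ratio holds far less of $\sum_i\theta_i^2$ than the weights above it. The loss from saturation therefore outweighs the gain, at every level of evidence.

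#### 2.1.2. A hub as a group of ordinary nodes

A node of weight $kt$ behaves like $k$ nodes of weight $t$, all from one community, that have been glued together. Undoing the gluing should give a homogeneous sparse network.

### 2.2. Algorithm for community detection using centered walks

Like the SLIM, our method measures closeness by a sum over walks. The walks are self-avoiding, and each step is centered. The weights $\theta_i$ are not required.

1. Set aside three disjoint sets $V_0,V_1,V_2$ of $\lfloor\varepsilon n\rfloor$ nodes each. Let $V$ contain the other $N$ nodes.
2. For $i\in V$, let $\xi_i$ indicate that $i$ has no neighbor in $V_0$. Let $\varepsilon a_i$ and $\varepsilon b_i$ be its numbers of neighbors in $V_1$ and $V_2$. Set
$$Z_{ij}=\xi_i\xi_j\Big(A_{ij}-\frac{a_ib_j}{nd}\Big).$$
3. Fix $u\in V$. For every other $v\in V$, compute
$$Y_v=\frac{N}{\mu^{\ell}}\sum Z_{i_0i_1}Z_{i_1i_2}\cdots Z_{i_{\ell-1}i_\ell},$$
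where the sum is over distinct nodes $u=i_0,i_1,\dots,i_\ell=v$ of $V$.
4. Clip $Y_v$ to $[-T,T]$, obtaining $\bar Y_v$. Put $v$ in the output set with probability $(1+\bar Y_v/T)/2$.

Step 3 is approximated in polynomial time by color coding; see section S4. To test for the presence of communities, we count cycles among the nodes with $\xi_i=1$.

### 2.3. Choice of tuning parameters

With $\lambda$ as in section 3.1, put
$$\rho_\varepsilon=(1-3\varepsilon)E(\theta^2e^{-\varepsilon\theta})/d,\qquad \mu=\rho_\varepsilon\lambda,\qquad s_\varepsilon=\rho_\varepsilon\lambda^2 .$$
Above the KS threshold, we can choose $\varepsilon>0$ with $s_\varepsilon>1$. We take $\ell$ to be the smallest even integer with $s_\varepsilon^\ell\ge n$, and $T$ to be a large constant.

## 3. Main Results

### 3.1. Model assumptions and notation

The labels $g_1,\dots,g_n\in\{1,\dots,K\}$ are independent with law $\pi$, where $K\ge2$ and $p=\min_k\pi_k>0$. The weights are independent copies of a positive variable $\theta$ with $E\theta^2<\infty$, and are independent of the labels. Given the labels and weights, the edges are independent, with
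$$P(A_{ij}=1\mid g,\theta)=\min\Big\{1,\frac{\theta_i\theta_jB_{g_ig_j}}{nd}\Big\}. \tag{3.1}$$
Here $B$ is symmetric and nonnegative, and $\sum_lB_{kl}\pi_l=1$ for every $k$. This is the usual requirement that degrees alone do not reveal the labels. A constant $\theta$ gives the SBM of degree $d$. The null model $P_0$ has $B\equiv1$. All parameters are fixed as $n\to\infty$.

The stochastic matrix $(B_{kl}\pi_l)$ has real eigenvalues $1,\lambda_2,\dots,\lambda_K$, listed in order of decreasing modulus. We assume that $\lambda=|\lambda_2|>0$, and write
$$\rho=E\theta^2/d,\qquad s=\rho\lambda^2 .$$
The KS threshold is $s=1$.

We say that *detection* is possible if some test of $P_0$ against $P$ has both error probabilities tending to zero. For a set $S$ of nodes, let $S_k=\{i\in S:g_i=k\}$, and define
$$\mathrm{ov}(S)=\frac1n\Big\{\sum_k\frac{(|S_k|-\pi_k|S|)^2}{\pi_k}\Big\}^{1/2}.$$
*Recovery* is possible if some estimator $S$ has $\liminf E\,\mathrm{ov}(S)>0$. It is impossible if $E\,\mathrm{ov}(S)\to0$ for every estimator. In that case, no partition has a smaller asymptotic misclassification rate than assigning every node to the largest community.

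### 3.2. Main result

#### 3.2.1. The exact threshold under heavy tails

**Condition 1.** *The function $x\mapsto x^{\delta}E[\theta^2;\theta\ge x]$ is nondecreasing on $(0,\infty)$.*

This holds if $\theta$ has a density $f$ such that $x^{3+\delta}f(x)$ is nondecreasing. Examples are the Pareto, shifted Pareto, and inverse gamma laws whose densities decay as $x^{-3-\delta}$. The condition is preserved when $\theta$ is multiplied by an independent positive variable of finite variance. In particular, it does not restrict the average degree.

Define $R(0)=1$ and
$$R(y)=\frac{2\log\{1+p(e^y-1-y)\}}{py^2},\qquad J_p=\int_1^\infty R(y)\frac{dy}{y},\qquad \delta_p=\frac1{2+J_p}.$$
We prove in section S3 that
$$\delta_p\ge\tfrac14\,p\log(1/p),\qquad\text{and}\qquad \delta_p\ge(1-o(1))\,p\log(1/p)\ \text{ as }p\to0. \tag{3.2}$$

**Theorem 1.** *Suppose that Condition 1 holds with $0<\delta\le\delta_p$. Then the following statements hold for every $B$.*

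*(a) If $s>1$, detection and recovery are possible in polynomial time, without knowledge of the weights.*

*(b) If $s\le1$, recovery is impossible, even when the weights are given.*

*(c) If $s<1$, detection is impossible, even when the weights are given.*

The range of exponents cannot be improved to first order.

**Theorem 2.** *Fix $\eta>0$, let $K$ be sufficiently large, and let $\pi$ be uniform. Suppose that the weights are Pareto with exponent $3+\delta$, where $\delta\ge(1+\eta)\log K/K$. Then there are $B$ and $d$ with $s<1$ for which detection and recovery are possible, given the weights. If $\delta\ge(2+\eta)\log K/K$, then $B$ can be chosen assortative.*

**Remark 1.** Part (a) of Theorem 1 does not need Condition 1. The main content lies in parts (b) and (c). Consider planted coloring, where $\pi$ is uniform and $B_{kl}=K\mathbf 1\{k\ne l\}/(K-1)$. With constant weights, exhaustive search succeeds at $s=2K\log K/(K-1)^2$, which tends to zero as $K$ grows (Lemma 3 below). With the weights of Theorem 1, nothing succeeds below $s=1$.

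#### 3.2.2. Reduction to the sparse SBM for general weights

Given the weights and $t>0$, replace node $i$ by $\lfloor\theta_i/t\rfloor$ copies, each carrying the label $g_i$. Independently for every edge end at $i$, send it to any given copy with probability $t/\theta_i$, and drop it with the remaining probability. Keep the edges whose two ends survive, and order the copies at random. This *split network* is constructed without using the labels, $K$, or $B$. Put
$$d_t=t^2E\lfloor\theta/t\rfloor/d,\qquad d_*=\sup_{t>0}d_t .$$

**Theorem 3.** *Let $\theta$ have any law with finite variance.*

*(a) Suppose that $d_t>0$. Every property of a labeled graph that holds with probability tending to one in the SBM with parameters $(d_t,\pi,B)$ also holds with probability tending to one for the split network.*

*(b) Detection and recovery are impossible, even when the weights are given, if*
$$s+\frac{136\,\lambda^2d_*}{p\log(1/p)}<1 .$$

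**Corollary 1.** *Let $\pi$ be uniform and $B_{kl}=1+\lambda_2(K\mathbf 1\{k=l\}-1)\le b$. Put*
$$\Xi=\max\{s,\ \lambda^2d_*K/\log K\}.$$
*Given the weights, detection is impossible if $\Xi<1/137$, and possible if $\Xi>8b$. In the latter case, it is achieved either by counting cycles or by applying a test for the ordinary SBM to the split network.*

**Remark 2.** In the simulations of Jing et al. (2022), one node in ten is five times as popular as the rest, and $d_*>1.27d$. Their degree-corrected networks thus contain an ordinary SBM that is denser than the one used for comparison.

**Remark 3.** No reduction to the SBM with the same $(\pi,B)$ can preserve $s$ in general, whatever its running time. By Remark 1, it would turn an impossible testing problem into a solvable one.

## 4. Conclusion and Discussion

We have found two reasons why methods for sparse networks suit the DCSBM. First, the DCSBM contains an ordinary sparse SBM. Second, when the weights are spread over enough scales, the threshold attained by counting walks is the statistical limit. The hard phase therefore depends on the degree distribution as well as on the community structure.

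Our theorems locate the point at which recovery starts. They do not give the best accuracy above that point, and they do not assert that the SLIM itself reaches it. The reduction in Theorem 3 uses the weights. The exact critical exponent for a given $K$ remains open, as does the factor of two between Theorems 1 and 2 for assortative networks.

## Supplementary Material

### S1. Notation

The letters $c$ and $C$ denote positive constants that do not depend on $n$. Matrix norms are Frobenius norms.

Choose eigenfunctions $1,f_2,\dots,f_K$ of $(B_{kl}\pi_l)$ that are orthonormal in $L^2(\pi)$. Put $\chi(k)=(f_2(k),\dots,f_K(k))^T$ and $\Lambda=\mathrm{diag}(\lambda_2,\dots,\lambda_K)$. Then
$$B_{kl}=1+\chi(k)^T\Lambda\chi(l),\qquad \chi(k)^T\chi(l)=\frac{\mathbf 1\{k=l\}}{\pi_k}-1,\qquad \mathrm{ov}(S)=\frac1n\Big\|\sum_{i\in S}\chi(g_i)\Big\| .$$

Because $E\theta^2<\infty$, there is a sequence $t_n=o(\sqrt n)$ with $nP(\theta>t_n)\to0$. When all weights are at most $t_n$, the numbers $q_{ij}=\theta_i\theta_j/(nd)$ are uniformly $o(1)$, and the minimum in (3.1) is inactive.

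### S2. A criterion for impossibility

Define
$$r(x)=\frac{E\{\theta^2R(\theta x)\}}{E\theta^2},\qquad x\in\mathbb R .$$

**Lemma 1.** *Suppose that the weights are given.*

*(i) If $s\sup_xr(x)<1$, detection is impossible.*

*(ii) If $s\,r(x)<1$ for all $x\neq0$, recovery is impossible.*

*Proof.* **Step 1: a good event.** The function $R$ is continuous and vanishes at $\pm\infty$. Hence the functions $z\mapsto R(e^zx)$, for $x\in\mathbb R$, are uniformly bounded and equicontinuous. By the strong law, the measure placing mass $\theta_i^2/n$ at $\log\theta_i$, for each $i$ with $g_i=k$, converges weakly almost surely. Weak convergence is uniform over a bounded equicontinuous family.

Thus, for some $\epsilon_n\to0$, the following event $\mathcal G$, which depends only on $(\theta,g)$, has probability tending to one:
$$\max_i\theta_i\le t_n,\qquad\sum_i\theta_i\le2nd,\qquad\sum_i\theta_i^2\le2nd\rho,$$
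$$\sum_{i:g_i=k}\theta_i^2R(\theta_ix)\le n\pi_kd\rho\,\{r(x)+\epsilon_n\}\quad\text{for all }k\text{ and }x. \tag{S.1}$$

**Step 2: two labelings.** Given the weights, let $L_g$ be the likelihood ratio of the model with labels $g$ against $P_0$. Let $L$ be its average over $g\sim\pi^{\otimes n}$. For two labelings, put
$$U=\sum_i\theta_i\chi(g_i)\chi(g_i')^T .$$
On $\mathcal G$, both $\sum_{i,j}q_{ij}^2$ and $\sum_iq_{ii}$ are bounded. Therefore,
$$
\begin{aligned}
E_0(L_gL_{g'}\mid\theta)&=\prod_{i<j}\Big\{1+\frac{q_{ij}}{1-q_{ij}}(B_{g_ig_j}-1)(B_{g_i'g_j'}-1)\Big\}\\
&\le C\exp\Big(\frac1{2nd}\sum_{k,l\ge2}\lambda_k\lambda_lU_{kl}^2\Big)\le C\Phi,
\end{aligned}\tag{S.2}
$$
where $\Phi=\exp\{\lambda^2\|U\|^2/(2nd)\}$.

**Step 3: the Laplace transform of $U$.** Fix $(\theta,g)\in\mathcal G$, and let $E'$ denote the average over an independent $g'\sim\pi^{\otimes n}$. For a matrix $H\ne0$, put $X_{kl}=\chi(k)^TH\chi(l)$. Then
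$$\sum_l\pi_lX_{kl}=0,\qquad\sum_{k,l}\pi_k\pi_lX_{kl}^2=\|H\|^2 .$$
Whenever $\sum_l\pi_ly_l=0$, we have
$$\log\sum_l\pi_le^{y_l}=\log\Big\{1+\sum_l\pi_l(e^{y_l}-1-y_l)\Big\}\le\sum_l\log\{1+\pi_l(e^{y_l}-1-y_l)\}\le\frac12\sum_l\pi_ly_l^2R(y_l).$$
The first inequality holds because the summands are nonnegative. The second holds because $\pi_l\ge p$ and $a^{-1}\log(1+az)$ is nonincreasing in $a$ for $z\ge0$.

Apply this with $y_l=\theta_iX_{g_il}$, sum over $i$, and use (S.1). The result is
$$\log E'e^{\langle H,U\rangle}\le\frac{nd\rho}2\{\Gamma(H)+\epsilon_n\}\|H\|^2,\qquad \Gamma(H)=\sum_{k,l}\frac{\pi_k\pi_lX_{kl}^2}{\|H\|^2}\,r(X_{kl}). \tag{S.3}$$
Note that $\Gamma(H)$ is a weighted average of values of $r$ at nonzero points.

**Step 4: detection.** Let $W$ be a $(K-1)\times(K-1)$ matrix of independent standard normal variables. Under the hypothesis of (i), inequality (S.3) gives
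$$E'\Phi=E_WE'\exp\Big(\frac{\lambda\langle W,U\rangle}{\sqrt{nd}}\Big)\le E_W\exp\Big\{\frac{s(\sup r+\epsilon_n)}2\|W\|^2\Big\}\le C .$$
By (S.2), the average of $L_g\mathbf 1_{\mathcal G}$ over $g$ has a bounded second moment under $P_0$. The Cauchy–Schwarz inequality yields
$$P(\mathcal A)\le C\,P_0(\mathcal A)^{1/2}+o(1)$$
for every event $\mathcal A$ determined by $(A,\theta)$. This proves (i).

**Step 5: large overlaps.** Assume the hypothesis of (ii), and put $U_0=\sum_i\chi(g_i)\chi(g_i')^T$. We claim that, for each $\gamma>0$, uniformly on $\mathcal G$,
$$E'\big[\Phi;\ \|U_0\|>\gamma n\big]\to0. \tag{S.4}$$
By Hoeffding's inequality, the event in (S.4) has probability at most $Ce^{-c\gamma^2n}$. The part with $\|U\|\le\eta n$ is therefore exponentially small, provided that $\eta$ is small enough.

Otherwise, $U/n$ lies in the compact set $\{D:\eta\le\|D\|\le2d/p\}$. For $D$ in this set, take $H=\lambda^2D/d$, so that
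$$\log\Phi=\langle H,U\rangle+\frac{n\lambda^2}{2d}\big(\|U/n-D\|^2-\|D\|^2\big).$$
By (S.3),
$$E'\big[\Phi;\ \|U/n-D\|<\zeta\big]\le\exp\Big(\frac{n\lambda^2}{2d}\big[\zeta^2-\{1-s\Gamma(H)-s\epsilon_n\}\|D\|^2\big]\Big).$$
Since $s\Gamma(H)<1$, this is exponentially small for a suitable $\zeta=\zeta(D)>0$. Finitely many such balls cover the compact set, which proves (S.4).

**Step 6: recovery.** Now draw $g'$ from the posterior given $(A,\theta)$. Given $\theta$, the law of $(A,g,g')$ has density $L_gL_{g'}/L$ with respect to $P_0\otimes\pi^{\otimes n}\otimes\pi^{\otimes n}$. For an event $\mathcal E$ determined by $(\theta,g,g')$ and any $z>0$, (S.2) gives
$$P(\mathcal G\cap\mathcal E\cap\{L\ge z\})\le Cz^{-1}\sup_{\mathcal G}E'[\Phi;\mathcal E]. \tag{S.5}$$
Also, $P(\mathcal G\cap\{L<z\})\le z$. Take $\mathcal E=\{\|U_0\|>\gamma n\}$, let $n\to\infty$, and then let $z\to0$. This shows that $U_0/n\to0$ in probability. As $U_0/n$ is bounded, $E\|U_0\|^2=o(n^2)$.

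Let $m_{ij}=E\{\chi(g_i)^T\chi(g_j)\mid A,\theta\}$. The labelings $g$ and $g'$ are conditionally independent, so $E\|U_0\|^2=\sum_{i,j}Em_{ij}^2$. For every estimator $S$,
$$E\,\mathrm{ov}(S)^2=\frac1{n^2}E\sum_{i,j\in S}m_{ij}\le\Big(\frac1{n^2}\sum_{i,j}Em_{ij}^2\Big)^{1/2}\to0. \qquad\square$$

### S3. Proof of (3.2) and of Theorem 1(b) and (c)

Since $R(y)\le2(e^y-1-y)/y^2$, we have
$$R(y)<1\ \text{ for }y<0,\qquad R(y)\le1+y/2\ \text{ for }0\le y\le1. \tag{S.6}$$

Put $h=\log(1/p)$. For $y\ge1$,
$$\log\{1+p(e^y-1-y)\}\le\log(1+e^{y-h})\le(y-h)_++e^{-|y-h|}.$$
Because $\int_h^\infty(y-h)y^{-3}dy=1/(2h)$, it follows that
$$ph\,J_p\le1+2\int_1^\infty he^{-|y-h|}y^{-3}dy .$$
For $y\ge1$, we have $h\le y(1+|y-h|)\le ye^{|y-h|}$, so the integrand is at most $y^{-2}$. Hence
$$ph\,J_p\le3. \tag{S.7}$$
Dominated convergence also gives $ph\,J_p\le1+o(1)$ as $p\to0$. As $ph\le1/e$, and $ph\to0$ when $p\to0$, both parts of (3.2) follow.

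**Lemma 2.** *Under Condition 1 with $\delta\le\delta_p$, we have $r(x)<1$ for every $x\neq0$.*

*Proof.* For $x<0$, this follows from (S.6). Fix $x>0$. Let $\tilde\theta$ have the law of $\theta$ reweighted by $\theta^2$, and put $Q=x\tilde\theta$. Then $r(x)=ER(Q)$.

Let $G(y)=P(Q\ge y)$. By Condition 1, $y^\delta G(y)$ is nondecreasing. Thus $G$ is everywhere positive, and
$$0\le G(y)-G(y')\le G(y)\{1-(y/y')^\delta\}\qquad(y<y').$$
Consequently, $Q$ has a density bounded by $\delta G(y)/y$. Moreover, $G(y)\le G(1)\max(1,y^{-\delta})$. Using (S.6) and $\delta\le1/2$, we obtain
$$
\begin{aligned}
r(x)-1&=E[R(Q)-1;\,Q<1]+E[R(Q);\,Q\ge1]-G(1)\\
&\le G(1)\Big\{\frac\delta2\int_0^1y^{-\delta}dy+\delta J_p-1\Big\}\\
&\le G(1)\{\delta(1+J_p)-1\}<0. \qquad\square
\end{aligned}
$$

Since $r(0)=1$, Lemmas 1 and 2 prove parts (b) and (c) of Theorem 1.

### S4. Proof of Theorem 1(a)

**Step 1: independent types.** Condition on all weights being at most $t_n$. They remain independent, and the law of each changes by $o(1/n)$ in total variation. By Chebyshev's inequality, with probability tending to one,
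$$\frac1{nd}\sum_{j\in V_m}\theta_jB_{kg_j}=\varepsilon+O(n^{-1/4}),\qquad\sum_{j\in V_m}\theta_j^2\le Cn,$$
for every $k$ and for $m=0,1,2$. Fix labels and weights on $V_0\cup V_1\cup V_2$ with these properties. All expectations in this section are conditional on them.

The types $x_i=(g_i,\theta_i,\xi_i,a_i,b_i)$, for $i\in V$, are now independent and identically distributed. Given $(g_i,\theta_i)$, the variables $\xi_i,a_i,b_i$ are independent. The conditional means of $a_i$ and $b_i$ are $\theta_i\{1+O(n^{-1/4})\}$, and their $j$th moments are at most $C_j(1+\theta_i)^j$.

The conditional mean of $\xi_i$ is $\prod_{j\in V_0}(1-q_{ij}B_{g_ig_j})$. It is at most $e^{-\varepsilon\theta_i/2}$, and it differs from $e^{-\varepsilon\theta_i}$ by at most $Cn^{-1/4}(1+\theta_i)^2$. Taking a geometric mean, the difference is also at most
$$Cn^{-1/8}(1+\theta_i)e^{-\varepsilon\theta_i/4}.$$
In particular, every moment of $w(x)=\xi(1+\theta+a+b)$ is bounded in $n$.

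**Step 2: transfer matrices.** Put $c_n=N/(nd)$ and
$$\varphi(x)=c_n\xi\,(\theta\Lambda\chi(g),\ \theta,\ -a),\qquad\psi(x)=\xi\,(\theta\chi(g),\ \theta,\ b),$$
viewed as column vectors. Given the types, $Z_{ij}$ has mean $\kappa(x_i,x_j)/N$, where $\kappa(x,x')=\varphi(x)^T\psi(x')$.

Integrating out the interior types of a path with $j$ edges gives the kernel
$$\kappa_j(x,x')=\varphi(x)^TM^{j-1}\psi(x'),\qquad M=E(\psi\varphi^T).$$
By Step 1,
$$M=M_0+O(n^{-1/8}),\qquad M_0=\rho_\varepsilon\,\mathrm{diag}\Big\{\Lambda,\begin{pmatrix}1&-1\\1&-1\end{pmatrix}\Big\}.$$
The last block has square zero, so $\|M_0^j\|\le C\mu^j$. Expanding the power shows that $\|M^j-M_0^j\|=o(\mu^j)$, uniformly for $j\le\ell=O(\log n)$.

Given the types, the means of $Z_{ij}^2$ and $Z_{ij}Z_{ji}$ are bounded in absolute value by $\nu(x_i,x_j)/N$, where
$$\nu(x,x')=c_n\xi\xi'\theta\theta'B_{gg'}+Cn^{-1}w(x)^2w(x')^2 .$$
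This kernel factors in the same way, with the last coordinates of $\varphi$ and $\psi$ replaced by $(C/n)^{1/2}w^2$. Its transfer matrix is $\rho_\varepsilon\,\mathrm{diag}(\Lambda,1,0)+O(n^{-1/8})$. Hence, for $1\le j\le\ell$,
$$|\kappa_j(x,x')|\le C\mu^jw(x)w(x'),\qquad\nu_j(x,x')\le C\rho_\varepsilon^jw(x)^2w(x')^2. \tag{S.8}$$

**Step 3: correlation.** There are $(1-o(1))N^{\ell-1}$ paths in the definition of $Y_v$. Since $\ell$ is even,
$$
\begin{aligned}
E\{Y_vf_2(g_u)f_2(g_v)\}&=(1-o(1))\mu^{-\ell}\,E(f_2\varphi)^TM^{\ell-1}E(f_2\psi)\\
&\to\frac{\{E(\theta e^{-\varepsilon\theta})\}^2}{E(\theta^2e^{-\varepsilon\theta})}>0 .
\end{aligned}\tag{S.9}
$$

**Step 4: second moment.** Consider two paths from $u$ to $v$. Suppose that their intersection has $j$ edges and $m$ components, counting isolated common nodes. Each path consists of these components and $m-1$ connecting segments, whose interior nodes lie only on that path. The union has $2\ell-j$ edges, and $2\ell-j-m$ nodes other than $u$ and $v$.

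First integrate out the interior types of the connecting segments. Then take absolute values, and integrate out the interior types of the common components. Each remaining node meets at most four segments. By (S.8) and the moment bounds on $w$, the expected product of the two path weights is at most
$$C^mN^{-(2\ell-j)}\mu^{2(\ell-j)}\rho_\varepsilon^j$$
in absolute value. Summing over the choices of nodes, each intersection pattern contributes at most $C^mN^{2-m}s_\varepsilon^{-j}$ to $EY_v^2$.

- If $m=1$, the paths coincide, and the contribution is at most $CNs_\varepsilon^{-\ell}\le C$.
- If $m=2$, the pattern is determined by the lengths of the common initial and final parts. The total is at most $C\sum_{j_1,j_2\ge0}s_\varepsilon^{-j_1-j_2}\le C$.
- If $m\ge3$, the pattern is determined by the positions of the component ends on the two paths. There are at most $(\ell+1)^{4m}$ patterns, and the total over all such $m$ is $o(1)$.

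Thus $EY_v^2\le C$.

**Step 5: rounding and running time.** We have $E|Y_v-\bar Y_v|\le C/T$. For large $T$, the expectation in (S.9) therefore stays bounded away from zero when $Y_v$ is replaced by $\bar Y_v$. Since $E\{f_2(g_u)f_2(g_v)\}=0$, the output $S$ satisfies
$$E\Big\{f_2(g_u)\,\frac1n\sum_{v\in S}f_2(g_v)\Big\}\ge c .$$
As $f_2$ is bounded, $E\,\mathrm{ov}(S)\ge c'>0$.

To compute the estimator, we use color coding (Alon, Yuster and Zwick (1995)). Color the nodes independently and uniformly with $\ell+1$ colors. A given path has distinct colors with probability $\omega\ge e^{-\ell-1}$. Dynamic programming over sets of colors sums these paths in time $2^\ell n^{O(1)}$.

Average over $\lceil1/\omega\rceil$ colorings and divide by $\omega$. Each path is then multiplied by a nonnegative factor that is independent of the data, has mean one, and has second moment at most two. Step 3 is unchanged. Step 4 bounded absolute values term by term, so its bound at most doubles. The running time is polynomial, because $\ell=O(\log n)$.

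**Step 6: detection.** For a fixed even $k\ge4$, let $N_k$ count the cycles of length $k$ among the nodes of $V$ with $\xi_i=1$. The transfer matrix of the first term of $\nu$ gives
$$EN_k\to\frac{\rho_\varepsilon^k}{2k}\Big(1+\sum_{l\ge2}\lambda_l^k\Big),\qquad E_0N_k\to\frac{\rho_\varepsilon^k}{2k}.$$
Cycles on disjoint nodes occur independently. The union of two distinct intersecting cycles has more edges than nodes, so such pairs contribute $O(1/n)$ to the variance. Under either model, the variance is thus the mean plus $o(1)$.

Threshold $N_k$ midway between the two limits. By Chebyshev's inequality, both limiting error probabilities are at most $Cks_\varepsilon^{-k}$. Let $k\to\infty$ sufficiently slowly. The errors then vanish, and with probability tending to one there are at most $n^2$ paths of length at most $k$ to enumerate. $\square$

### S5. Proof of Theorem 2

The next lemma is the standard first-moment bound, adapted to weights; compare Banks et al. (2016). For uniform $\pi$, put $\mathcal I=K^{-2}\sum_{k,l}B_{kl}\log B_{kl}$.

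**Lemma 3.** *If $d\,\mathcal I>2\log K$, detection and recovery are possible, given the weights.*

*Proof.* Consider $\log L_g$ at the true labeling. By the law of large numbers for the block edge counts, the edges contribute $nd\,\mathcal I/2+o_P(n)$. The nonedges contribute
$$-\sum_{i<j}q_{ij}(B_{g_ig_j}-1)+o_P(n)=o_P(n).$$
Hence $L\ge K^{-n}L_g\ge e^{cn}$ with probability tending to one under $P$. Markov's inequality gives $P_0(L\ge e^{cn})\le e^{-cn}$, which proves detection.

Draw $g'$ from the posterior. Apply (S.5) with $z=e^{cn}$ and $\mathcal E=\{\|U\|\le\eta n\}$, for a small $\eta$. It shows that $\|U\|>\eta n$ with probability tending to one. On that event, some $l$ satisfies
$$\Big\|\sum_{i:g_i'=l}\theta_i\chi(g_i)\Big\|\ge c'n .$$
For a large constant $T$, replacing each $\theta_i$ by $\min(\theta_i,T)$ loses at most $c'n/2$, with probability tending to one. Choose $l$ uniformly, and keep each node with $g_i'=l$ with probability $\min(\theta_i/T,1)$. By Jensen's inequality, the resulting set has $\liminf E\,\mathrm{ov}(S)\ge c'/(2KT)$. $\square$

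For a Pareto law with exponent $3+\delta$,
$$\frac\rho d=\frac{(1+\delta)^2}{\delta(2+\delta)}\le1+\frac1{2\delta}.$$
In planted coloring, $\lambda=1/(K-1)$ and $\mathcal I=\log\{K/(K-1)\}>1/K$. Lemma 3 applies with $d=2K\log K$, and
$$s\le\frac{2K\log K}{(K-1)^2}\Big(1+\frac1{2\delta}\Big)\le\frac{1+o(1)}{1+\eta}<1$$
for large $K$.

For an assortative example, take $B_{kl}=1+\lambda(K\mathbf 1\{k=l\}-1)$ with $\lambda=K^{-2}$. Then $\mathcal I=(1+o(1))K\lambda^2/2$, so Lemma 3 applies with $d\lambda^2=(4+o(1))\log K/K$. This gives $s\le(2+o(1))/(2+\eta)<1$. $\square$

### S6. Proofs of Theorem 3 and Corollary 1

*Theorem 3(a).* We use three contiguity comparisons, conditional on the weights. Let $n'$ be the number of copies, so that $n'=nE\lfloor\theta/t\rfloor+O_P(\sqrt n)$.

First, compare the network with the multigraph that has independent Poisson$(q_{ij}B_{g_ig_j})$ edge counts and Poisson$(q_{ii}B_{g_ig_i}/2)$ loop counts. The likelihood ratio of a Bernoulli$(z)$ variable to a Poisson$(z)$ variable has second moment
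$$e^z\{(1-z)^2+z\}=1+O(z^2).$$
Both $\sum q_{ij}^2$ and $\sum q_{ii}$ are bounded in probability. The network is therefore contiguous with respect to the multigraph.

Second, split the multigraph, delete loops, and merge parallel edges. By Poisson thinning, the pairs of copies are joined independently. For labels $k$ and $l$, the probability is
$$1-\exp\{-t^2B_{kl}/(nd)\}=\{1+O_P(n^{-1/2})\}\,d_tB_{kl}/n' .$$
This includes pairs of copies of the same node, which are joined through its loops. Given the labels, the likelihood ratio to the SBM of degree $d_t$ has second moment $\{1+O_P(n^{-2})\}^{\binom{n'}2}=O_P(1)$.

Third, the shuffled label vector is uniform given its label counts. These counts are within $O_P(\sqrt n)$ of $n'\pi$. Their point probabilities are $O(n^{-(K-1)/2})$, because a positive fraction of the nodes have the same positive number of copies. Under independent labels, every count vector within $O(\sqrt n)$ of $n'\pi$ has probability at least $cn^{-(K-1)/2}$. The label laws are thus contiguous as well, and part (a) follows.

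*Theorem 3(b).* For every $t>0$,
$$E[\theta^2;\ t\le\theta<2t]\le4t^2P(\theta\ge t)\le4dd_* .$$
Let $R_j$ be the supremum of $(R-1)_+$ on $[2^j,2^{j+1})$. By (S.6), $\sum_{j<0}R_j\le1$. Since $y^2R(y)$ increases on $(0,\infty)$,
$$R_j\le4R(2^{j+1})\le\frac{32}3\int_{2^{j+1}}^{2^{j+2}}R(y)\frac{dy}y .$$
Together with (S.7), this gives $\sum_jR_j\le1+11J_p\le34/(ph)$. For $x>0$, we conclude that
$$s\,r(x)\le s+4\lambda^2d_*\sum_jR_j\le s+\frac{136\,\lambda^2d_*}{ph}.$$
For $x\le0$, we have $r(x)\le1$. Lemma 1 completes the proof. $\square$

*Corollary 1.* Impossibility follows from Theorem 3(b). Suppose that $\Xi>8b$, and note that $b\ge1$. If $s>8b$, use the cycle test of section S4.

Otherwise, choose $t$ with $\lambda^2d_tK>8b\log K$. For $0\le z\le b$, we have $z\log z-z+1\ge(z-1)^2/(2b)$. Hence
$$\mathcal I\ge\frac{(K-1)\lambda^2}{2b}\ge\frac{K\lambda^2}{4b},$$
and $d_t\mathcal I>2\log K$. Lemma 3 gives a consistent test for the SBM of degree $d_t$. Theorem 3(a), whose proof also covers $B\equiv1$, transfers that test under both hypotheses. $\square$
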